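# Structured Bayesian Networks: From Polynomial to Near-Optimal PSDDs for Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary hierarchical maps define a class of structured Bayesian networks (SBNs) over routes. These networks are known to compile into Probabilistic Sentential Decision Diagrams (PSDDs) of size $O(tn^2(m+k))$. Here, $t$ counts regions, $n$ bounds the number of edges entering a region, $k$ bounds the number of edges between sibling regions, and $m$ bounds the size of a leaf PSDD. In this paper, we lower the bound, for the same networks, to
$$O\Big(tnk(m+k)+t\min\big\{n^2,\ n^{8/5}k+(nk)^{3/2}\big\}\Big).$$
For bounded $k$ and $m$, the dependence on $n$ drops from $n^2$ to $n^{8/5}$. We further prove that the new bound is optimal over all vtrees, up to a factor polylogarithmic in $n$, whenever $k$, $m$ and $tk/n$ are at least $\log^3 n$.

## 1 Introduction

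A Structured Bayesian Network (SBN) describes a distribution through conditional distributions over clusters of variables (Shen, Choi, and Darwiche 2018). One of its main applications is to routes on a map that has been recursively divided into regions (Choi, Shen, and Darwiche 2017). Exact inference can be carried out by compiling the network into a single Probabilistic Sentential Decision Diagram, its *joint PSDD*. Marginals and most probable explanations then take time linear in the size of this circuit (Kisa et al. 2014).

For *binary* hierarchical maps, Theorem 1 of (Shen et al. 2019) gives a joint PSDD of size
$$O\big(t\cdot n^2\cdot(m+k)\big). \tag{1}$$
To our knowledge, this bound has not been improved. Later work has obtained smaller diagrams for routes by changing the model, for example by relaxing the route constraint (Yang, Liang, and Meel 2023).

In this paper, we keep the model and determine the worst-case size of its joint PSDD, up to logarithmic factors. Define
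$$\varphi(n,k)=\begin{cases} n^{8/5}k & \text{if } k\le n^{1/5},\\ (nk)^{3/2} & \text{if } n^{1/5}\le k\le n^{1/3},\\ n^2 & \text{if } k\ge n^{1/3}.\end{cases}$$
We first construct a joint PSDD of size $O(tnk(m+k)+t\varphi(n,k))$. This bound is smaller than (1) by a factor $\Omega(\min\{n/k,\,n^{1/3}\})$. We then show that the first term is necessary up to a constant, and the second up to a factor $O(\log^4 n)$, whichever vtree is used.

Our construction starts from the recursion of (Shen et al. 2019), but uses a vtree that departs from the hierarchy. It combines heavy paths (Sleator and Tarjan 1983) with the familiar device of indexing a stretch of a chain by the states at its two ends. The latter was used by (Zhang et al. 2025) to move a circuit to a prescribed vtree. The cost we seek to avoid, that of carrying states along a tall vtree, was identified for smoothing by (Shih et al. 2019). Our lower bound builds on the connection between structured circuits and rectangle covers (Pipatsrisawat and Darwiche 2010; Bova et al. 2016), and on fooling sets (Kushilevitz and Nisan 1997).

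We review the model in Section 2. Section 3 presents the compilation algorithm, Section 4 presents the lower bound, and Section 5 concludes. All proofs appear in the Appendix.

## 2 Binary Hierarchical Maps

### Probabilistic Sentential Decision Diagrams

A *vtree* is a full binary tree with one leaf per Boolean variable. A PSDD node for a vtree leaf is a distribution on its variable. A PSDD node for an internal vtree node $v$ is a mixture $\sum_i\theta_i\,p_i\,s_i$. The *primes* $p_i$ are nodes for the left child of $v$ and have pairwise disjoint supports. The *subs* $s_i$ are nodes for the right child.

Each pair $(p_i,s_i)$ is an *element*, and the *size* of a PSDD is the total number of elements in its nodes. Following (Shen et al. 2019), we omit elements whose sub is false. A *scaled node* is a positive multiple of a PSDD node.

### Route Distributions

A *map* is an undirected graph, possibly with parallel edges. Each edge is a Boolean variable, true when the route uses it. A *binary hierarchical map*, or *hmap*, is a full binary tree of *regions*. The root contains every vertex, and the two children of a region partition its vertices.

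The *cluster* $\mathbf X_c$ of an internal region $c$ consists of the edges between its children. The cluster of a leaf consists of the edges inside it. Clusters are the nodes of the SBN and are nonempty. An edge is *external* to $c$ if exactly one of its endpoints lies in $c$.

Routes are simple paths that visit each region at most once. Hence, a region is in one of the following *states*:

- $\mathsf{empty}$, if the route avoids it;
- $\mathsf{internal}$, if it contains the route;
- the set of one or two external edges that the route uses.

At an internal region $c$, a *move* selects at most one edge $f\in\mathbf X_c$ and assigns states to the children. The moves are those of (Shen et al. 2019), listed below up to exchanging the children $c'$ and $c''$.

| state of $c$ | edge | state of $c'$ | state of $c''$ |
|---|---|---|---|
| $\mathsf{empty}$ | none | $\mathsf{empty}$ | $\mathsf{empty}$ |
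| $\mathsf{internal}$ | none | $\mathsf{internal}$ | $\mathsf{empty}$ |
| $\mathsf{internal}$ | $f$ | $\{f\}$ | $\{f\}$ |
| $\{e\}$, ending in $c'$ | none | $\{e\}$ | $\mathsf{empty}$ |
| $\{e\}$, ending in $c'$ | $f$ | $\{e,f\}$ | $\{f\}$ |
| $\{e,e'\}$, both ending in $c'$ | none | $\{e,e'\}$ | $\mathsf{empty}$ |
| $\{e,e'\}$, ending in $c'$ and $c''$ | $f$ | $\{e,f\}$ | $\{f,e'\}$ |

For each state $\sigma$ of an internal region, the SBN specifies a distribution $\theta_c(\cdot\mid\sigma)$ over moves. For each state of a leaf, it specifies a PSDD $\alpha_c[\sigma]$ over the corresponding paths in that leaf. The PSDDs of one leaf share a vtree. In state $\mathsf{empty}$ all edges are false, and in state $\mathsf{internal}$ at least one is true.

The distribution over the edges inside an internal region is
$$\alpha_c[\sigma]=\sum_{(\mathbf x,\sigma',\sigma'')}\theta_c(\mathbf x,\sigma',\sigma''\mid\sigma)\cdot[\mathbf X_c=\mathbf x]\cdot\alpha_{c'}[\sigma']\cdot\alpha_{c''}[\sigma''], \tag{2}$$
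where the sum ranges over moves and $[\cdot]$ is an indicator. A *joint PSDD* is a PSDD for $\alpha_{\mathrm{root}}[\mathsf{internal}]$. We discard moves of probability zero and states that cannot be reached.

Let $n_c$ be the number of external edges of $c$, and let $k_c=|\mathbf X_c|$ for internal $c$. The parameters of the network are the number $t$ of regions, $n=\max n_c$, $k=\max k_c$, and a bound $m\ge1$ on the size of each leaf PSDD. We assume $t>1$, so that $1\le k\le n$. Our upper bound is nondecreasing in $k$, so it also holds if $k$ is taken to bound the leaf clusters too.

## 3 Compilation with a Blocked Vtree

### Counting External Edges

Bound (1) charges every region for $n^2$ states, each with $k$ moves or a leaf PSDD of size $m$. When $k$ is much smaller than $n$, these costs cannot all occur together.

For an internal region $c$, let $a_c\ge b_c$ be the numbers of its external edges that end in its two children. We call the first child *heavy* and the second *light*, breaking ties arbitrarily. The *weight* of $c$ is $w_c=b_c+k_c$, which is the number of external edges of its light child.

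**Proposition 1** *In every binary hmap, and for every $B\ge1$,*
$$\sum_{c\text{ leaf}}n_c^2+2\sum_{c\text{ internal}}a_cb_c\le 3tnk, \tag{3}$$
$$\sum_{c\text{ internal}}w_c(n_c+w_c)=O(tnk), \tag{4}$$
$$\sum_{c\,:\,w_c\le B}w_c^2\le4tkB. \tag{5}$$

By (3), the leaves and most kinds of moves cost only $O(tnk(m+k))$. What remains are the states with two edges ending in the heavy child. These involve no choice, yet compiling (2) directly creates a node for each of them, for a total of up to $tn^2$. We reduce this cost by changing the vtree.

### Heavy Paths as Matrix Products

Starting from the root or from a light child, follow heavy children down to a leaf. This gives a *heavy path* $c_1,\ldots,c_{h+1}$, whose internal regions $c_1,\ldots,c_h$ we call *steps*. Viewing $\alpha_c$ as a vector indexed by states, we can write (2) as
$$\alpha_{c_i}=A_{c_i}\,\alpha_{c_{i+1}}.$$
The entries of the matrix $A_{c_i}$ are functions of the cluster $\mathbf X_{c_i}$ and of the edges inside the light child.

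A *segment* $J=(c_i,\ldots,c_{j-1})$ is a nonempty run of steps. Its matrix is $A_J=A_{c_i}\cdots A_{c_{j-1}}$, and its weight $w_J$ is the total weight of its steps.

**Proposition 2** *Let $A'$ be the matrix of a segment that immediately follows $J$, or the vector $\alpha_{c_j}$. Suppose the nonzero entries of $A_J$ and $A'$ are scaled nodes for vtrees $v$ and $v'$. Then the nonzero entries of $A_JA'$ are scaled nodes for the vtree $(v,v')$, using one new element per nonzero term of the product.*

Thus, every way of bracketing $A_{c_1}\cdots A_{c_h}\alpha_{c_{h+1}}$ yields a PSDD.

### Finding the Vtree

To *cut* a segment at threshold $T$, we repeatedly remove its longest prefix of weight at most $T$, or its first step alone if that step weighs more than $T$. The *chain* of vtrees $v_1,\ldots,v_j$ is $(v_1,(v_2,(\ldots,v_j)))$. When $k\le n^{1/3}$, we use the two thresholds
$$G=\max\{k,n^{1/5}\},\qquad B=\sqrt{n/G}.$$

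**Algorithm 1** BlockedVtree(region $c$)

1. Follow heavy children from $c$ to a leaf.
2. Give each step the vtree $(v,v')$, where $v$ is any vtree for its cluster and $v'$ is the BlockedVtree of its light child.
3. If $k\le n^{1/3}$, cut the steps into *blocks* at threshold $B$, and cut each block into *groups* at threshold $G$. Otherwise, make each step its own group and its own block.
4. Give each group the chain of its steps, and each block the chain of its groups.
5. Return the chain of the blocks, followed by the vtree of the leaf.

To see where the thresholds come from, suppose that all steps have constant weight. We now pay for $n^2$ states only once per block. Inside a block, all states whose two edges bypass it share one node. The other states cost about $n(B^2+BG^2)$ per group. The cost per step is then about $n^2/B+nB^2/G+nBG$, which is of order $n^{8/5}$ when $G=n^{1/5}$ and $B=n^{2/5}$. For arbitrary hmaps, we have the following guarantee.

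**Theorem 1** *Every SBN on a binary hmap with parameters $t,n,k,m$ has a joint PSDD of size*
$$O\big(t\cdot n\cdot k\cdot(m+k)+t\cdot\varphi(n,k)\big).$$
*This PSDD conforms to the vtree that Algorithm 1 returns for the root.*

Appendix A proves both propositions and the theorem.

## 4 A Matching Lower Bound

The two terms of Theorem 1 are needed for different reasons. The first is the number of free parameters that an SBN can have. The second is forced by the support of the distribution, even when the network has far fewer parameters.

For the second term, we build a map in which one half of the route follows a long edge, while the other half passes through a row of cells and records that edge in each cell it visits. A vtree must assemble these cells. If it adds a few at a time, it stores many states repeatedly. If it joins large sets of cells, it pays for triples consisting of an entry, a crossing and an exit, much as in lower bounds for monotone matrix multiplication (Jerrum and Snir 1982). We show that no vtree escapes this trade-off.

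**Theorem 2** *Let $n$ be sufficiently large, and let $\log^3n\le k\le n$, $m\ge\log^3n$ and $t\ge(n/k)\log^3n$. There is an SBN on a binary hmap, with parameters at most $t,n,k,m$, for which every joint PSDD, under any vtree, has size*
$$\Omega\Big(t\cdot n\cdot k\cdot(m+k)+\frac{t\cdot\varphi(n,k)}{\log^4n}\Big).$$

Appendix B gives the proof. The condition on $t$ is mild, since a region can have $n$ external edges only if $t\ge n/k$. Taking $k=m=\lceil\log^3n\rceil$ shows that no bound of the form $t\,n^{8/5-\varepsilon}\,\mathrm{poly}(k,m)$ holds for a fixed $\varepsilon>0$. Taking $k=\Theta(n)$ shows that (1) is optimal in the one regime where Theorem 1 does not improve it.

## 5 Conclusion

We gave a smaller joint PSDD for binary hierarchical maps, by grouping the steps of each heavy path at two scales. We also proved a lower bound, over all vtrees, that matches it up to a factor $O(\log^4n)$ in the range of Theorem 2. The hard instances are artificial maps with parallel edges. We leave open whether the logarithmic gap can be closed, and whether planar maps admit a better bound.

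## A Proof of Theorem 1

### Proof of Proposition 1

Let $c$ have children $c'$ and $c''$. Since $n_c=a_c+b_c$, and the children have $a_c+k_c$ and $b_c+k_c$ external edges,
$$n_c^2-n_{c'}^2-n_{c''}^2=2a_cb_c-k_c(n_c+n_{c'}+n_{c''}).$$
Sum over all internal regions. The root has no external edges, so the left side telescopes to $-\sum_{c\text{ leaf}}n_c^2$. This gives (3).

Since $b_c\le a_c$ and $k_c\le n$, we have $w_cn_c\le2a_cb_c+kn$ and $w_c^2\le2a_cb_c+2kn$. Hence (4) follows from (3).

For (5), the edges of internal clusters have at most $2tk$ endpoints, counted with multiplicity. Fix an integer $x\ge1$. The regions containing at least $x$ of these endpoints form a rooted subtree with at most $2tk/x$ leaves. If $w_c\ge x$, both children of $c$ belong to this subtree. So at most $2tk/x$ regions have $w_c\ge x$. The sum in (5) is therefore at most $\sum_{x\le B}(2x-1)\cdot2tk/x\le4tkB$. ∎

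### Proof of Proposition 2

Two different moves from the same state either differ on the cluster, or are the two edge-free moves from $\mathsf{internal}$. In the latter case, one gives the light child state $\mathsf{internal}$ and the other gives it state $\mathsf{empty}$. These states have disjoint supports, by induction on (2). In both cases, the two moves also give the heavy child different states.

Thus each nonzero entry of a step matrix comes from exactly one move, and the entries in a row have disjoint supports. Disjointness is preserved by products. Indeed, given the row, an assignment determines at most one intermediate state, and then at most one column.

An entry of $A_JA'$ has the form $\sum_\rho A_J[\sigma,\rho]\,A'[\rho,\tau]$, with $\tau$ absent if $A'$ is a vector. Its left factors have disjoint supports, so they can serve as primes. Collecting the scalars into weights and normalizing gives a scaled node. ∎

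### The Size of the Construction

We apply Proposition 2 at each product prescribed by Algorithm 1, after compiling the light children. When $k\le n^{1/3}$, the thresholds satisfy
$$k\le G\le B\le G^2\le kB,\qquad GB^2=n,\qquad \varphi(n,k)=nkGB. \tag{6}$$
These relations follow by checking the cases $G=k$ and $G=n^{1/5}$. We write $\varphi$ for $\varphi(n,k)$.

**Leaves and steps.** A leaf has at most $n_c^2+2$ states. By (3), all leaf PSDDs together have size $O(tnkm)$.

A nonzero entry of a step matrix is a multiple of $[\mathbf X_c=\mathbf x]\cdot\alpha_d[\sigma]$, where $d$ is the light child. The state $\sigma$ determines $\mathbf x$, so we need $O(w_c^2)$ nodes with one element each. The $k_c+1$ indicators need $O(k_c^2)$ elements. By (4), the total over all steps is $O(tnk)$.

**Following a state through a segment.** An edge *passes* $J=(c_i,\ldots,c_{j-1})$ if it is external to both $c_i$ and $c_j$. Let $q_J$ count these edges, so that $q_J\le n_c$ for each $c\in\{c_i,\ldots,c_j\}$. Let $k_J=\sum_{c\in J}k_c\le w_J$.

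We store a state in two *slots*, each blank or holding an edge. The slots determine the state, except that two blanks can mean $\mathsf{empty}$ or $\mathsf{internal}$. By the table of moves, a step keeps the edges that end in the heavy child and erases those that end in the light child. It may then put one edge of its cluster into a blank slot.

A slot is *idle* on $J$ if it holds an edge that passes $J$. A slot that is not idle has at most $w_J+1$ possible initial contents and at most $k_J+1$ possible final contents. If both slots are idle, all moves are forced. The only nonzero entry of that row of $A_J$ is then the indicator that all its variables are false.

**Products between blocks.** Multiplying the matrix of a block $J$ by the vector that follows it costs one element per nonzero entry of $A_J$.

If $J$ is a single step $c$, the table of moves shows that there are at most $q_J^2+O(k(a_cb_c+n))$ such entries. By (3), the second terms sum to $O(tnk^2)$. When $k>n^{1/3}$, all blocks are single steps and $\sum_Jq_J^2\le tn^2=t\varphi$, which completes the proof in that case. From now on, assume $k\le n^{1/3}$.

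A block with several steps has $w_J\le B$. Each slot then has at most $q_J+(B+1)^2$ possible pairs of initial and final contents. So $A_J$ has $O(q_J^2+B^4)$ nonzero entries. By (6), $B^4\le G^2B^3\le\varphi$, and there are at most $t$ blocks.

It remains to sum $q_J^2$. For the last block of a heavy path, $q_J$ is at most the number of external edges of the path's leaf. These blocks contribute $O(tnk)$, by (3). Any other block is followed by a step $s$ with $w_J+w_s>B$, and hence
$$q_J^2\le nq_J\le\frac nB\sum_{c\in J\cup\{s\}}w_cn_c.$$
Each step occurs in at most two of these sums. By (4) and (6), their total is $O(GB\cdot tnk)=O(t\varphi)$.

**Products inside blocks.** Consider such a product $A_JA_{J'}$, and let $q$ count the edges that pass the combined segment $JJ'$. All rows with both slots idle on $JJ'$ share one node, which has one element.

Every other term is determined, up to a constant number of choices, by the contents of the two slots at the start, middle and end. A slot that is idle on $JJ'$ has at most $q$ such triples. A slot that is not idle has at most
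$$P=(w_J+1)(k_J+1)(k_{J'}+2)+(w_{J'}+1)(k_{J'}+1)=O\big(w_Jk_Jw_{J'}+w_{J'}^2\big).$$
The first summand covers slots that are not idle on $J$. The second covers slots that are idle on $J$ but not on $J'$. The product therefore costs $O(qP+P^2)$ elements.

There are two kinds of products inside blocks, and at most $t$ of them in all.

1. $J$ is a group and $J'$ is the rest of its block. Then $w_{J'}\le B$. Also $k_J\le G$, because $J$ has weight at most $G$ or is a single step. Since $B\le G^2$, we get $P=O(GB(w_J+G))$. If $s$ is the first step of $J'$, then $w_J+w_s>G$, and so $qP=O\big(GB\sum_{c\in J\cup\{s\}}w_cn_c\big)$.
2. $J$ is a step $c$ and $J'$ is the rest of its group. Then $w_c,w_{J'}\le G$, so $P=O(w_cG^2)=O(GBw_c)$, and $qP=O(GBw_cn_c)$.

Each step is charged a bounded number of times. By (4), the terms $qP$ sum to $O(GB\cdot tnk)=O(t\varphi)$.

In both cases $P^2=O(G^2B^2(w_J^2+G^2))$, where either $w_J\le G$ or $J$ is a single step of weight at most $B$. By (5) and (6), the terms $P^2$ sum to
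$$O\big(G^2B^2(tG^2+tkB)\big)=O(tkG^2B^3)=O(t\varphi).$$
Adding all contributions proves Theorem 1. ∎

## B Proof of Theorem 2

We build three networks, with lower bounds $\Omega(tnk^2)$, $\Omega(tnkm)$ and $\Omega(t\varphi(n,k)/\log^4n)$. The one with the largest bound proves the theorem. Logarithms are binary, and $C$ is a sufficiently large constant.

### Linear Hmaps

All three hmaps have leaves $u_1,\ldots,u_T$ and internal regions $u_i\cup\cdots\cup u_T$ for $i<T$. The $i$-th internal cluster consists of the edges from $u_i$ to later leaves. We join consecutive leaves by an unused edge, so that no cluster is empty.

Each leaf is a series of one or more pairs of parallel edges. Incoming edges attach to its first vertex, and outgoing edges to its last. One edge in each pair is marked, so a traversal *writes* a bit string on the marked edges. Unless stated otherwise, a leaf has one pair and writes 0.

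The route uses the third move of the table at $u_1$ and the fifth at $u_2$. From then on, the state is a pair of edges, which we regard as held by two *tokens*. The tokens use disjoint sets of edges. When a token's edge ends in the current leaf, the token traverses that leaf and picks an outgoing edge. By (2):

- its choice of edge may depend on both edges currently held;
- the string it writes may depend on its incoming and outgoing edges.

The route closes when both tokens enter the same leaf, at $u_T$ at the latest. At such a leaf, the edges of token 2 attach to the last vertex instead.

Given $p$ and $\kappa$, a *dispenser* is a sequence of $p$ leaves, each joined to the next and each with $\kappa$ further outgoing edges. It lets a token pick any of $N=p\kappa$ edges. Each of our networks is a series of identical *gadgets*, and each token goes from one gadget to the next along a single edge.

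### The First Term

Let $\kappa=\lfloor k/C\rfloor$ and $p=\lfloor n/k\rfloor$, so that $N=\Theta(n)$ and $N\le n/C$. The two gadgets below have $O(p)$ leaves, internal clusters of size $O(\kappa)$, and $O(N)$ external edges per region. So $\Omega(t/p)$ copies fit within the given parameters.

In the first gadget, token 1 picks uniformly from a dispenser whose edges all end in the gadget's last leaf. Meanwhile, token 2 traverses $p+2$ leaves joined by bundles of $\kappa$ parallel edges, choosing its first edge uniformly. At each of the $p$ middle leaves, each of the $N\kappa$ states has its own distribution over the next bundle. The network has $\Omega(tN\kappa^2)=\Omega(tnk^2)$ free parameters.

In the second gadget, token 1 picks uniformly among $N$ dispenser edges into a leaf $u$ and one edge to the next gadget. If token 1 is headed for $u$, token 2 picks uniformly among its own $N$ dispenser edges into $u$. Otherwise it also moves on. The leaf $u$ has $b=\lfloor\log m\rfloor-2$ pairs, and each of its $N^2$ two-edge states has its own distribution over the $2^b$ strings. A decision tree over the pairs represents such a distribution as a PSDD of size at most $2^{b+1}+2b\le m$. The network has $\Omega((t/p)N^2m)=\Omega(tnkm)$ free parameters.

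Let $D$ be the number of free parameters in either network, and take all of these distributions to be strictly positive. Each parameter is then a conditional probability of the joint distribution. It is therefore a rational function of the parameters of any joint PSDD.

A PSDD of size $s$ has at most $3s$ parameters, and there are finitely many structures of each size. If $3s<D$, each structure yields a set of measure zero in $\mathbb R^D$. Hence some parameterization requires size at least $D/3$.

### A Gadget for the Second Term

We may assume $k\le\sqrt n$, since otherwise $\varphi(n,k)\le nk^2$. Now set
$$\kappa=\lfloor k/(C\log n)\rfloor,\qquad p=\lfloor n/(C\kappa)\rfloor,\qquad N=p\kappa,\qquad \Phi=\varphi(N,\kappa),$$
$$G=\max\{\kappa,N^{1/5}\},\qquad B=\max\{\kappa,\sqrt{N/G}\},$$
$$\lambda=\lceil G/\kappa\rceil,\qquad K=\lceil4\log N\rceil,\qquad \beta=6K\lceil B/\kappa\rceil.$$
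Then $N=\Theta(n)$, $\beta=o(p)$ and $\Phi=\Omega(\varphi(n,k)/\log^{3/2}n)$. Checking the three ranges of $\kappa$ gives
$$\Phi\le N\kappa GB,\qquad \Phi B=N^2\kappa,\qquad\text{and}\qquad B=G^2\text{ if }\lambda>1. \tag{7}$$

Consider a directed graph on *cells* $0,\ldots,p+1$, of which $1,\ldots,p$ are the *middle cells*. Its arcs are:

- $\kappa$ *entry arcs* from cell $0$ to each middle cell;
- $\kappa$ *exit arcs* from each middle cell to cell $p+1$;
- $\kappa$ *jump arcs* from $i$ to $i+2^j$, whenever both are middle cells and $1\le2^j<2\lambda$;
- one *plain arc* from $i$ to $i+1$, for $1\le i<p$.

We associate Boolean variables with this graph. Each cell has $K+1$ *fields* of $\Theta(\log n)$ bits, and each middle cell also has $\lceil\log N\rceil$ *key bits*. Outside the cells there are $N$ *key variables* and three *mode variables*. Exactly one key variable and one mode variable are true. Let $F$ consist of the following assignments.

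- **Mode 1.** Choose a key $e$ and a path from cell $0$ to cell $p+1$. Key variable $e$ is true, and cells off the path are zero. In each cell on the path, every field holds a nonzero code for the path's arcs at that cell, and the key bits, if any, hold $e$.
- **Mode 2.** The first key variable is true. Each cell, independently, is all zeros or all ones.
- **Mode 3.** The first key variable is true, and all key bits are zero. Each field, independently, is all zeros or all ones.

**Lemma 1** *There is an SBN within the given parameters, having $\Omega(t/(p\log n))$ gadgets, whose support projects onto a product of copies of $F$, one per gadget.*

*Proof.* The bits of the cells are marked edges. The leaves of a gadget appear in the following order.

1. Token 2 picks one of three parallel edges, which are the mode variables. Its later edges in the gadget come in three copies, so that they record the mode. It then picks an entry arc from a dispenser.
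2. Token 1 writes cell $0$, one bit per leaf. Each of these leaves has two incoming edges, labeled 0 and 1, and writes the label of the one used. The token's choice can depend on the previous bit, the mode and the entry arc. This suffices in all three modes.
3. Token 1 picks a key from a dispenser, whose $N$ edges are the key variables.
4. The middle cells follow in order and are visited by token 2. The first leaf of cell $i$ receives the arcs into $i$ and writes all the fields. It is followed by one leaf per key bit. These leaves are joined by bundles whose edges are labeled with a mode, an arc out of $i$, and a bit. The first leaf therefore sees both arcs of the path. Each later leaf writes the bit on its incoming edge, which the token chooses knowing the key. From the last leaf, the token takes the recorded arc.
5. The key edges end in a common leaf, after which token 1 writes cell $p+1$ as in item 2. At this point token 2 holds its exit arc.
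6. The exit arcs end in a common leaf.

In modes 2 and 3, token 2 visits every middle cell. In mode 2, the first leaf of a cell fills all fields with the bit on its outgoing edge, and the token keeps that bit through the cell. In mode 3, this leaf fills each field with an independent random bit. All permitted choices have positive probability, and different gadgets are independent. So the support projects as claimed.

Give each field its own subtree in the vtree of its leaf. Every leaf distribution is a point mass or a product, over fields, of two-point distributions. Its PSDD thus has size $O(\log^2n)\le m$.

Each leaf has $O(\kappa\log n)$ outgoing edges. Each region has $O(N+\kappa\lambda+\kappa\log n)=O(N)$ external edges. For large $C$, these numbers are at most $k$ and $n$. Finally, a gadget has $O(p\log n)=O((n/k)\log^2n)$ leaves, so the stated number of gadgets fits. ∎

### Fooling Sets

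Fix any joint PSDD for this network. An internal vtree node $v$ has three *sides*: the variables under its left child, those under its right child, and the rest. The first two sides form its *inside*, and the third is its *outside*. A *box* is a product of three sets of assignments, one set for each side.

For one gadget, a subset of $F$ is *fooling* if no box contained in $F$ includes two of its members. Let $f(v)\ge1$ be the largest size of such a subset.

Expanding the circuit above $v$ expresses the joint distribution as a sum with one term per element at $v$. Each term is the product of the prime, the sub and a nonnegative function of the outside. So the support is a union of that many boxes, and the same holds for its projection in Lemma 1.

A product of fooling sets, one per gadget, is fooling for the product of the copies of $F$. Hence the number of elements at $v$ is at least the product of the values $f(v)$ over the gadgets. This is at least the sum of the values $f(v)-1$. It therefore suffices to prove, for each gadget, that
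$$\sum_v\big(f(v)-1\big)=\Omega(p\Phi/K). \tag{8}$$
Indeed, summing (8) over the gadgets gives $\Omega(t\Phi/\log^2n)=\Omega(t\varphi(n,k)/\log^4n)$.

Fix a gadget. A cell or field is *split* at $v$ if it does not lie within one side. The mode 2 assignments that are zero on all unsplit cells form a fooling set, because any two of them can be mixed to make some cell nonconstant. The same holds for fields in mode 3. If more than $K$ cells or more than $K$ fields are split at some $v$, then $f(v)\ge N^4$ and (8) follows. **We may thus assume that at most $K$ cells and at most $K$ fields are split at every node.**

A set of variables *knows* a cell if it contains one of the cell's fields. Since a cell has $K+1$ fields, every cell is known to some side.

An arc is *pinned* at $v$ if two disjoint unions of sides each know one of its ends. In a mode 1 assignment, the key is *pinned* if the inside and the outside each contain either the true key variable or an entire middle cell of the path.

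**Lemma 2** *Consider a set of mode 1 assignments whose keys are pinned. If any two of them differ in their keys or in the pinned arcs they use, then the set is fooling.*

*Proof.* Suppose members $z$ and $z'$ lie in a box contained in $F$. Every mixture of their sides is then a mode 1 assignment in $F$. The mixture with the inside of $z$ and the outside of $z'$ has the key of both, so their keys agree.

Now let an arc be pinned by the unions $U$ and $U'$. Take the mixture that agrees with $z$ on $U$ and with $z'$ elsewhere. A field in $U$ shows that it uses the arc exactly when $z$ does. A field in $U'$ shows that it uses the arc exactly when $z'$ does. So $z$ and $z'$ use the same pinned arcs, and $z=z'$. ∎

### The Cost of One Vtree Node

An internal vtree node is *balanced* if its inside and outside each contain at least $p/8$ entire middle cells. It is *free* if its outside knows cells $0$ and $p+1$ and contains at least $N/2$ key variables.

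**Lemma 3** *If $v$ is balanced, then $f(v)\ge N^2/16$.*

*Proof.* Name the inside and outside $H$ and $H'$, so that $H$ contains at least $N/2$ key variables. We use only these keys.

Suppose $H$ knows cell $0$ or cell $p+1$. For each middle cell $i$ contained in $H'$ and each $a\le\kappa$, take the path formed by the $a$-th entry arc and the $a$-th exit arc of $i$. At least one of these arcs is pinned, and it identifies $(i,a)$.

Otherwise, $H'$ knows both cell $0$ and cell $p+1$. Fix a middle cell $j$ contained in $H'$. For each middle cell $i$ contained in $H$ and each $a\le\kappa$, enter at $\min\{i,j\}$, follow plain arcs, and exit at $\max\{i,j\}$, using the $a$-th arc at both ends. The entry or exit arc at $i$ is pinned, and it identifies $(i,a)$.

In both cases, we have at least $N/2$ keys and $\kappa p/8=N/8$ paths, and the keys are pinned. Lemma 2 applies. ∎

For free nodes, we need many jumps between a set of cells and its complement.

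**Lemma 4** *Suppose an integer interval contains at least $h\ge1$ points in a set $X$ and at least $h$ points outside $X$. Then it contains at least $h/2$ pairs $(i,i+2^j)$ with $2^j<2h$ and exactly one point in $X$.*

*Proof.* Call a pair *mixed* if exactly one of its points is in $X$. Consider the windows of $2h$ consecutive points in the interval. If some window has exactly $h$ points of $X$, it contains $h^2$ mixed pairs. Otherwise, the same class is a strict minority in every window, since the count changes by at most one between consecutive windows. Each point of that class then has more than $h$ points of the other class in a window with it. In either case, there are at least $h^2$ mixed pairs at distance less than $2h$.

Connect each such pair from left to right by jumps whose lengths are the binary summands of its distance, in increasing order. One of these jumps is mixed. A given jump arises from at most one pair of each distance. So there are at least $h^2/(2h)$ mixed jumps. ∎

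Let $g(v)$ count the middle cells known to the variables under $v$. If $v$ has children $v'$ and $v''$, a cell known to $v$ but to neither child is split. Hence
$$g(v)\le g(v')+g(v'')+K. \tag{9}$$
Name the children so that $g(v')\ge g(v'')$, and let $\Delta(v)=g(v)-g(v')$.

**Lemma 5** *If $v$ is free and $g(v)\ge\beta$, then $f(v)=\Omega(\Phi\cdot\Delta(v))$.*

*Proof.* Write $g=g(v)$ and $\Delta=\Delta(v)$, and assume $\Delta\ge1$. Let $X$ be the set of the $\Delta$ middle cells known to $v$ but not to $v'$. Let $Y$ be the set of middle cells lying entirely under $v'$. These sets are disjoint. By (9) and $g\ge6K$,
$$|Y|\ge g(v')-K\ge(g-3K)/2\ge g/4.$$

We use only the keys whose variables are outside. Such a key is pinned whenever the path visits $Y$. All entry and exit arcs of cells in $X\cup Y$ are pinned.

Every jump arc with exactly one end in $X$ is also pinned. If its other end is known to the outside, we use the inside and the outside. If not, that end is known to $v$, and hence to $v'$. The end in $X$ is then known to one of the other two sides.

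*Case $\Delta<\lambda$.* Here $\lambda>1$, so $B=G^2$, and also $\kappa\Delta<G$. Take all paths that enter at some $i\in Y$, follow plain arcs, and exit at some $j\in Y$ with $j\ge i$. By Lemma 2, $\kappa g\ge B$ and (7),
$$f(v)=\Omega(N\kappa^2g^2)=\Omega(NBG^2)=\Omega(\Phi\Delta).$$

*Case $\Delta\ge\lambda$.* Choose medians $x\in X$ and $y\in Y$. Assume $x<y$; the other case is symmetric, with entries and exits exchanged. Let $x^*$ be a median of $\{i\in X:i\le x\}$, and let $y^*$ be a median of $\{j\in Y:j\ge y\}$.

At least $\Delta/4$ cells of $X$ are at or before $x^*$, and at least $|Y|/4$ cells of $Y$ are at or after $y^*$. The interval $[x^*,y^*]$ also contains at least $\Delta/4$ cells of $X$ and $|Y|/4$ cells of $Y$. Since $|Y|\ge\Delta/4\ge\lambda/4$, Lemma 4 applies with $h=\lceil\lambda/16\rceil$. It gives $\Omega(\kappa\lambda)$ pinned jump arcs within the interval.

Choose an entry arc into a cell of $X$ at or before $x^*$, one of these jump arcs, and an exit arc from a cell of $Y$ at or after $y^*$. Join them with plain arcs. The three chosen arcs are pinned, and they are the only arcs of the path that are not plain. By Lemma 2, $\kappa\lambda\ge G$, $\kappa g\ge B$ and (7),
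$$f(v)=\Omega(N\cdot\kappa\Delta\cdot\kappa\lambda\cdot\kappa g)=\Omega(N\kappa GB\Delta)=\Omega(\Phi\Delta).\qquad∎$$

### Summing over the Vtree

Call a node *good* if it is balanced or free. By (7), $N^2=\Phi B/\kappa\ge\Phi\beta/(12K)$. Since $\Phi/K$ tends to infinity, Lemmas 3 and 5 give
$$f(v)-1=\Omega(\Phi/K)\cdot\min\{\Delta(v),2\beta\} \tag{10}$$
for every good node with $g(v)\ge\beta$. It remains to show that these minima sum to $\Omega(p)$.

Choose a lowest vtree node $u$ with fewer than $p/8$ middle cells entirely outside it. Such a node exists because the root qualifies. It is internal, and $g(u)\ge7p/8-K$.

Call an internal proper descendant of $u$ *bad* if it is not good. A bad node has at least $p/8$ middle cells entirely outside it. As it is not balanced, it has $g<p/8+K$.

Two nodes with disjoint subtrees cannot fail the same one of the three conditions for being free. They cannot both contain more than half of the key variables. Also, if the outside of one does not know cell $0$, then its inside does, and so the outside of the other does. The same applies to cell $p+1$. Hence there are at most three maximal bad nodes.

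For a node $v$, let $S(v)$ be the sum of $\min\{\Delta,2\beta\}$ over the good nodes in its subtree that have $g\ge\beta$. Let $E(v)$ be the sum of $g$ over the maximal bad nodes in its subtree. We claim that
$$S(v)+E(v)\ge g(v)-\beta \tag{11}$$
for every proper descendant $v$ of $u$ that is not strictly below a bad node.

The claim is immediate if $g(v)<\beta$ or $v$ is bad. Otherwise $v$ is good, and we use induction on its children $v'$ and $v''$.

- If $\Delta(v)\le2\beta$, the left side of (11) is at least $g(v')-\beta+\Delta(v)=g(v)-\beta$.
- If $\Delta(v)>2\beta$, it is at least $(g(v')-\beta)+(g(v'')-\beta)+2\beta$. By (9), this is at least $g(v)-K\ge g(v)-\beta$.

Finally, apply (11) to both children of $u$. With (9), this gives
$$S(u)\ge g(u)-K-2\beta-3(p/8+K)\ge p/2-5K-2\beta\ge p/4$$
for large $n$. Together with (10), this proves (8), and with it Theorem 2. ∎
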